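# Identification in a Binary Choice Panel Data Model with Stationary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme, Dano and Graham (2023) show that, under a linear independence condition, the coefficient $\theta$ on a binary predetermined covariate in a binary choice panel is not point-identified for any number of periods $T$. Their feedback process is unrestricted. We ask how much structure can be placed on it before this conclusion changes, assuming throughout that all paths have positive probability. Under the same condition, point-identification fails for every $T$ even if outcomes and covariates are jointly stationary given the individual effect, and the marginal distribution of that effect is known. If the stationary feedback rule uses only the last $m$ periods, point-identification still fails whenever $T\le 2m$, for generic rules and sufficiently rich heterogeneity. This bound is sharp. In the logit model with $T\ge 2m+1$, an explicit moment condition point-identifies $\theta$ under every heterogeneous, time-invariant rule with memory $m$. Exactly $2m+1$ periods are therefore needed to guarantee point-identification in the logit model, with or without stationarity.

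## 1 Introduction

Researchers who allow a covariate to respond to past outcomes rarely believe that the response is arbitrary. In many economic models the agent applies the same decision rule in every period, and the rule depends on a few recent observations. If the process started long before the sample, it is also natural to suppose that it has reached its steady state. In linear panel data models, stationarity restrictions of this kind are a standard source of additional moment conditions (Arellano and Bover, 1995; Blundell and Bond, 1998).

In binary choice models the need for additional restrictions is more acute. With a strictly exogenous covariate, two periods point-identify the logit coefficient (Rasch, 1960; Andersen, 1970). Bonhomme, Dano and Graham (2023, henceforth BDG) prove that, once unrestricted feedback is allowed, no number of periods suffices. Their result covers any link function satisfying a linear independence condition, at regular interior parameter values with finitely supported heterogeneity. However, the observationally equivalent feedback processes behind it may change from period to period and depend on the whole history. BDG show that the logit coefficient is identified when feedback does not depend on the individual effect, and they leave Markovian feedback as an open problem.

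Several papers bear on that problem. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are valid under unrestricted feedback, and Bonhomme (2025) surveys possible restrictions. Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify Markov models with latent variables, using rank or injectivity conditions that bound the number of latent types when the data are discrete. Pigini and Bartolucci (2022) accommodate specific forms of feedback. The closest work is Shin (2025), who considers a logit model with a unit-specific, time-invariant, first-order rule. That paper shows that the conditional likelihood is uninformative about the coefficient for every $T$, and it also reports a failure of point-identification beyond conditional likelihood. To our knowledge, none of these papers determines the effect of stationarity, or the panel length required by a rule of given memory when heterogeneity is unrestricted.

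We address both questions. First, stationarity alone does not restore point-identification. Under the condition of BDG, the identified set contains an interval around $\theta$, for every $T$ and every stationary population in which all paths have positive probability. The proof is constructive. It needs neither finite support nor regularity, and it holds the marginal distribution of the individual effect fixed.

Second, we locate the exact point at which limited memory starts to help. Suppose the process is stationary and the rule depends on the last $m$ periods only. A panel with $T\ge m+2$ is then subject to genuine Markov restrictions. Our main result is that, as long as $T\le 2m$, these restrictions generate no moment equality. Point-identification then fails for generic rules, provided the individual effect has at least $4^T$ support points, any three of which satisfy the condition of BDG. One more period reverses the conclusion in the logit model: for $T\ge 2m+1$ we construct a moment function that identifies $\theta$ globally, without stationarity. For $m=1$, this shows that in our model, which has no lagged outcome in the index, the failure reported by Shin (2025) is confined to $T=2$.

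Section 2 describes the model. Section 3 treats stationary feedback with unrestricted memory, and Section 4 gives the lower bound for limited memory. Section 5 shows that this bound is attained, and Section 6 concludes. Proofs are in the appendix.

## 2 The model

We observe a random sample of units over $T\ge2$ periods, and we omit the unit index. Let $Z_t=(X_t,Y_t)\in\mathcal Z=\{0,1\}^2$ collect the covariate and the outcome, and write $Z^t=(Z_1,\dots,Z_t)$. As in BDG,

$$\Pr(Y_t=1\mid Z^{t-1},X_t,\alpha)=F(\theta X_t+\alpha),\qquad t=1,\dots,T. \tag{1}$$

Here $\theta\in\mathbb R$, and $F$ is a known distribution function, continuous and strictly increasing on $\mathbb R$. The individual effect $\alpha$ has an unrestricted marginal distribution $\pi$ on $\mathbb R$. The data reveal the law $Q$ of $Z^T$. Leaving $(\theta,\alpha)$ implicit, we write

$$p_x=F(\theta x+\alpha),\qquad f(x,y)=p_x^{\,y}(1-p_x)^{1-y}.$$

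**Assumption 1 (interior feedback).** Given $\alpha$, every path in $\mathcal Z^T$ has positive probability.

**Assumption 2 (memory $m$).** For a given $m\ge1$, there are functions $G_\alpha:\mathcal Z^m\to(0,1)$, measurable in $\alpha$, such that
$$\Pr(X_t=1\mid Z^{t-1},\alpha)=G_\alpha(Z_{t-m},\dots,Z_{t-1})\quad\text{for all }t>m.$$

The rule $G_\alpha$ does not depend on $t$, but it may differ arbitrarily across values of $\alpha$. Assumption 2 leaves the first $m$ covariates unrestricted. Together with (1), the rule defines an irreducible Markov chain of order $m$, which has a unique stationary version.

**Assumption 3 (stationarity).** Given $\alpha$, the vector $Z^T$ consists of $T$ consecutive terms of this stationary chain.

Let $P_{\theta,\alpha,G}$ denote the $T$-period law of the stationary chain with rule $G$. It is continuous in $(\theta,\alpha,G)$ and rational in $G$.

Let $\Theta^I_m$ be the set of $\widetilde\theta$ for which some population satisfying (1) and Assumptions 1 and 2 generates $Q$. Define $\Theta^S_m$ in the same way, with Assumption 3 added. Then $\Theta_m^S\subset\Theta^I_m$, and both sets are contained in the identified set of BDG. We prove our negative results for $\Theta^S_m$ and our positive result for $\Theta^I_m$.

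It is convenient to describe stationary laws by linear equations. We call the elements of $\mathcal Z$ *letters*, and finite sequences of letters *words*. Let $\mathcal E_T$ be the space of vectors $\mu\in\mathbb R^{\mathcal Z^T}$ such that

$$\sum_{z\in\mathcal Z}\mu(z,h)=\sum_{z\in\mathcal Z}\mu(h,z)\quad\text{for all }h\in\mathcal Z^{T-1}. \tag{2}$$

Let $\mathcal L_T(\theta,\alpha)$ be the subspace of $\mathcal E_T$ on which, in addition,

$$\mu(h,(x,y))=f(x,y)\sum_{y'=0}^1\mu(h,(x,y'))\quad\text{for all }h,x,y. \tag{3}$$

**Lemma 1.** *For every memory length and every rule $G$, we have $P_{\theta,\alpha,G}\in\mathcal L_T(\theta,\alpha)$. Conversely, every strictly positive probability vector in $\mathcal L_T(\theta,\alpha)$ equals $P_{\theta,\alpha,G}$ for some rule $G$ with memory $T-1$. These vectors span $\mathcal L_T(\theta,\alpha)$.*

Thus, when $m=T-1$, Assumptions 2 and 3 impose nothing on the observed periods beyond stationarity.

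## 3 Failure of point-identification under stationarity

### 3.1 Condition and result

For a measure $\lambda$ on $\mathbb R$ with total mass at most one, consider the condition

$$1,\quad F(\alpha),\quad F(\theta+\alpha)\quad\text{are linearly independent in }L^2(\lambda). \tag{C}$$

When $\lambda$ has finite support, this is the condition of BDG. The next lemma shows that, under (C), any stationary perturbation of the data can be distributed over types so that each type remains stationary and obeys (1).

**Lemma 2.** *Suppose (C) holds. For every $D\in\mathcal E_T$ there are vectors $d_\alpha\in\mathcal L_T(\theta,\alpha)$, measurable in $\alpha$, such that*
$$\int d_\alpha\,d\lambda(\alpha)=D,\qquad \sup_\alpha\|d_\alpha\|\le C\|D\|.$$
*If the entries of $D$ sum to zero, so do those of every $d_\alpha$. The same conclusions hold, with a common constant $C$, for all coefficients in a neighborhood of $\theta$.*

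**Theorem 1.** *Let $T\ge2$. Suppose that Assumptions 1–3 hold with $m=T-1$, and that (C) holds for $\lambda=\pi$. Then $\Theta^S_{T-1}$ contains an open interval around $\theta$. This remains true if $\pi$ is known.*

Theorem 1 strengthens Corollary 3 of BDG in the stationary case, since the observationally equivalent populations are themselves stationary. It applies at every such population, whether or not it is a regular point.

**Remark 1.** Suppose the support of $\alpha$ is known to consist of three points, and (C) holds on these points at $\widetilde\theta$. Then *every* population with coefficient $\widetilde\theta$ that satisfies Assumption 1 and generates a law $Q\in\mathcal E_T$ is stationary given $\alpha$ (see Appendix B). In this case stationarity does not exclude any such $\widetilde\theta$.

### 3.2 The logit and probit models

Suppose that $F$ has a positive, strictly log-concave density, and that $\theta\neq0$. Then $F'(\theta+\alpha)/F'(\alpha)$ is strictly monotone. If $c+c_0F(\alpha)+c_1F(\theta+\alpha)$ has three zeros, its derivative has two, which forces $c_0=c_1=c=0$. Hence (C) holds whenever $\lambda$ has at least three support points.

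**Corollary 1.** *In the logit and probit models, let $\theta\ne0$, let $\pi$ have at least three support points, and let Assumptions 1–3 hold with $m=T-1$. Then $\theta$ is not point-identified, even if $\pi$ is known.*

This covers the designs with $\theta\neq0$ in the numerical section of BDG, where the covariate is i.i.d. over time.

## 4 Failure of point-identification when $T\le 2m$

When $m<T-1$, the laws $P_{\theta,\alpha,G}$ depend on only $4^m$ feedback parameters and form a thin, curved subset of $\mathcal L_T(\theta,\alpha)$. The construction behind Theorem 1 leaves this subset. However, the data are a mixture over types, so what matters for moment equalities is the linear span of the subset. The following lemma is the main step of the paper.

**Lemma 3.** *Let $2\le T\le 2m$. For every $(\theta,\alpha)$, the laws $P_{\theta,\alpha,G}$, where $G$ ranges over rules with memory $m$, span $\mathcal L_T(\theta,\alpha)$.*

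In other words, a function of $2m$ periods that has mean zero under all stationary rules with memory $m$ has mean zero under all stationary rules. Combined with Lemma 2, this shows that under (C) the only valid moment equalities are combinations of the equalities (2), and these do not involve $\theta$.

The difficulty in the proof is that the distribution of the first $m$ periods is a complicated function of the rule. We therefore move the rule only in directions that leave this distribution unchanged. Along such directions expectations are polynomials, and their leading coefficients can be separated because a word of length at most $2m-1$ is nearly determined by its subwords of length $m$.

**Theorem 2.** *Let $2\le T\le 2m$ and $K=4^T$. Fix $\theta$, and let $\alpha_1,\dots,\alpha_K$ be distinct points such that $1$, $F(\alpha)$ and $F(\theta+\alpha)$ are linearly independent on any three of them. There is a relatively closed set $\mathcal N\subset(0,1)^{K4^m}$, of Lebesgue measure zero, with the following property. Suppose that*

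*(i) Assumptions 1–3 hold, and the support of $\pi$ contains $\alpha_1,\dots,\alpha_K$;*

*(ii) $\alpha\mapsto G_\alpha$ is continuous on the support of $\pi$, and $(G_{\alpha_1},\dots,G_{\alpha_K})\notin\mathcal N$.*

*Then $\Theta^S_m$ contains an open interval around $\theta$. This remains true if the support of $\pi$ and the rules $G_\alpha$ are known.*

Continuity in (ii) is automatic when $\pi$ has finite support. In the logit and probit models with $\theta\ne0$, any $K$ distinct points qualify. The step from a spanning property to non-identification is familiar from Chamberlain (2010); what is new here is the spanning property.

**Remark 2.** We have not minimized $K$, but the method cannot work with three types for all $T$ and $m$. A model with $K$ known support points has $K(4^m+1)$ weights and feedback parameters, whereas $\dim\mathcal E_T=3\cdot4^{T-1}+1$. At $m=\lceil T/2\rceil$, filling an open set of stationary laws therefore takes exponentially many types.

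## 5 Point-identification in the logit model when $T\ge 2m+1$

We now show that the restriction $T\le2m$ cannot be relaxed. In this section $F(u)=e^u/(1+e^u)$, and stationarity is not assumed.

By Remark 1 of BDG, the sign of $\theta$ is identified. Replacing $Y_t$ by $1-Y_t$ changes $(\theta,\alpha)$ into $(-\theta,-\alpha)$, so we concentrate on $\theta>0$. We use the parameter
$$s_0=\frac1{1-e^{-\theta}}\in(1,\infty),$$
and we let $s>1$ denote a candidate value.

### 5.1 A moment function

Let $y^A,y^B\in\{0,1\}^{2m}$ be the sequences with a single one, in positions $m$ and $m+1$ respectively. They have the same subwords of length $m$, counted with multiplicity. Consequently, under Assumption 2, the two events
$$\{X_1=\dots=X_{2m+1}=0,\ (Y_1,\dots,Y_{2m})=y\},\qquad y\in\{y^A,y^B\},$$
have the same probability for every type. Comparisons of paths with equal transition counts go back to Chamberlain (1985). This particular equality does not involve $\theta$. We obtain information about $\theta$ from the units that leave the two paths by switching to $X_t=1$.

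For $y\in\{y^A,y^B\}$, let
$$I^y_t=\mathbf 1\{X_1=\dots=X_t=0,\ Y_j=y_j\text{ for all }j<t\},\qquad W_t^y=\prod_{j=t+1}^{2m}\omega(y_j),$$
where $\omega(0)=s$ and $\omega(1)=1-s$. Define

$$\Phi^y_s=\sum_{t=m}^{2m}W^y_tI^y_t\Big[\mathbf 1\{Y_t=y_t\}X_{t+1}(s-Y_{t+1})-(2y_t-1)s(s-1)\Big],\qquad \phi_s=\Phi_s^{y^A}-\Phi_s^{y^B}. \tag{4}$$

**Lemma 4.** *In the logit model, let $\theta>0$ and $T\ge 2m+1$, and let Assumptions 1 and 2 hold. For every $s>1$ and every $\alpha$,*
$$\mathbb E[\phi_s\mid\alpha]=(s_0-s)\,M(s,\alpha),\qquad\text{where }M(s,\alpha)>0.$$

The proof uses a partial fraction identity for logistic probabilities. Identities of this kind underlie the moment conditions for dynamic logit models with strictly exogenous covariates in Dano (2023); see also Honoré and Weidner (2020).

For $m=1$, (4) simplifies to
$$\phi_s=(1-X_1)\Big\{X_2\big[sY_1(1-Y_2)-(s-1)(1-Y_1)Y_2\big]+(1-X_2)X_3(Y_1-Y_2)(s-Y_3)\Big\}.$$
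The first term is the usual conditional logit moment. The second uses the units that switch one period later to remove its feedback bias.

### 5.2 The exact number of periods

**Theorem 3.** *In the logit model, let $T\ge2m+1$ and let Assumptions 1 and 2 hold. Then $\Theta^I_m=\{\theta\}$, for every $\theta\in\mathbb R$ and every $\pi$.*

Theorem 3 involves no genericity or rank condition. Since Lemma 4 is proved type by type, the theorem also holds if the rule depends on further time-invariant unobservables, provided (1) and the assumptions hold conditionally on them. Combining Theorems 2 and 3 gives the following.

**Corollary 2.** *Consider the logit model with unrestricted $\pi$, under Assumptions 1 and 2. The coefficient is point-identified in every population if and only if $T\ge2m+1$. The same equivalence holds when Assumption 3 is added.*

## 6 Conclusion

The impossibility result of BDG extends to stationary feedback. With rich heterogeneity and generic rules, it extends further to stationary rules that remember only $\lceil T/2\rceil$ periods. In the logit model it extends to no shorter memory. A researcher who assumes a time-invariant rule with memory $m$ thus needs $2m+1$ periods to be sure of point-identification, and assuming that the process is in steady state saves none of them.

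Three questions are not settled here. We have not determined how much stationarity narrows the identified set when $T\le2m$ and there are more than three types. We have not found the smallest number of types for which the conclusion of Theorem 2 holds. Finally, Theorem 3 uses both the logistic link and the time-invariance of the rule, so it does not cover the time-varying Markov rules that BDG also allow.

# APPENDIX

## A Proof of Lemma 1

The law of a stationary chain satisfies (2). It satisfies (3) by iterated expectations, because $Y_t$ has success probability $p_{X_t}$ given $X_t$ and the entire past.

Conversely, let $\mu\in\mathcal L_T(\theta,\alpha)$ be a strictly positive probability vector. Let $\nu$ be its marginal on the first $T-1$ periods, and set $G(h)=\sum_y\mu(h,(1,y))/\nu(h)\in(0,1)$. By (3),
$$\mu(h,(x,y))=\nu(h)\,G(h)^x[1-G(h)]^{1-x}f(x,y).$$
By (2), $\nu$ is invariant for the chain with rule $G$. Hence $\mu=P_{\theta,\alpha,G}$.

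Finally, a linear space that contains a strictly positive vector is spanned by its strictly positive vectors. ∎

## B Proof of Lemma 2 and Remark 1

By (C), the span of $1,p_0,p_1$ in $L^2(\lambda)$ has a dual basis $b,b_0,b_1$. That is, $b$ has inner products $(1,0,0)$ with $(1,p_0,p_1)$, $b_0$ has inner products $(0,1,0)$, and $b_1$ has inner products $(0,0,1)$. We regard these as bounded functions on $\mathbb R$, being linear combinations of $1,p_0,p_1$.

For a word $h$ of length at most $T$, let $D(h)$ be the sum of the entries of $D$ over the paths that begin with $h$. Summing (2) over final letters gives

$$\sum_zD(z,h)=D(h)\quad\text{whenever }|h|\le T-1. \tag{A1}$$

We define functions $d(h)$ of $\alpha$ recursively, starting from $d(\emptyset)=D(\emptyset)\,b$. For $|h|\le T-1$, set

$$\begin{aligned}
a(h)&=\big[D(h,(1,0))+D(h,(1,1))\big]\,b+D(h,(1,1))\,b_1+\Big[\int p_0\,d(h)\,d\lambda-D(h,(0,1))\Big]b_0,\\
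d(h,(1,y))&=f(1,y)\,a(h),\qquad d(h,(0,y))=f(0,y)\,[d(h)-a(h)].
\end{aligned} \tag{A2}$$

Let $d_\alpha$ collect the values at $\alpha$ of the functions $d(h)$ with $|h|=T$. By construction $\sum_zd(h,z)=d(h)$, and $d_\alpha$ satisfies (3). Its entries sum to $d(\emptyset)$, which is zero if $D(\emptyset)=0$.

*The integral equals $D$.* We have $\int d(\emptyset)\,d\lambda=D(\emptyset)$. Suppose $\int d(h)\,d\lambda=D(h)$. By duality,
$$\int p_1a(h)\,d\lambda=D(h,(1,1)),\qquad \int a(h)\,d\lambda=D(h,(1,0))+D(h,(1,1)),$$
$$\int p_0\,[d(h)-a(h)]\,d\lambda=D(h,(0,1)).$$
So $\int d(h,z)\,d\lambda=D(h,z)$ for three of the letters $z$, and for the fourth by subtraction. The claim follows by induction.

*Stationarity.* Put $d^+(h)=\sum_zd(z,h)$ for $|h|\le T-1$. Recursion (A2) expresses $d(h,z')$ as a linear function of $d(h)$ and of the numbers $D(h,\cdot)$. This linear function does not depend on $h$ or on its length. Apply it to the words $(z,h)$ and sum over $z$. By (A1), $d^+$ satisfies the same recursion as $d$. Moreover, $d^+(\emptyset)=\sum_zd(z)=d(\emptyset)$. Hence $d^+=d$, and for $|h|=T-1$ this is (2).

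*The bound.* The Gram matrix of $1,p_0,p_1$ is continuous in the coefficient and invertible at $\theta$. So $b,b_0,b_1$ are bounded uniformly in $\alpha$ and in coefficients near $\theta$. Applying (A2) $T$ times gives the constant $C$. ∎

For Remark 1, let $\lambda$ be uniform on the three points, and work at $\widetilde\theta$. Given a population that generates $Q$, let $d(h)$ be the density with respect to $\lambda$ of the measure $\Pr(Z^{|h|}=h,\ \alpha\in\cdot)$. Define $a(h)$ in the same way, with the additional event $X_{|h|+1}=1$. A function on three points is determined by its inner products with $1,p_0,p_1$. Therefore (A2) holds with $D=Q$. The stationarity argument did not use the value of $d(\emptyset)$, so each type's law satisfies (2), and Lemma 1 applies.

## C Proof of Theorem 1

Let $B$ be the set of $\alpha$ such that $|\alpha|\le1/\epsilon$ and all values of $G_\alpha$ lie in $[\epsilon,1-\epsilon]$. As $\epsilon\downarrow0$, the set $B$ increases to $\mathbb R$. By convergence of Gram matrices, we can fix $\epsilon$ so that (C) holds for the restriction $\lambda$ of $\pi$ to $B$.

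For $\widetilde\theta$ near $\theta$, let

$$D(\widetilde\theta)=Q-\int P_{\widetilde\theta,\alpha,G_\alpha}\,d\pi(\alpha). \tag{A3}$$

This vector lies in $\mathcal E_T$, and its entries sum to zero. By dominated convergence it tends to zero as $\widetilde\theta\to\theta$. Apply Lemma 2 to it at the coefficient $\widetilde\theta$, and set
$$\mu_\alpha=P_{\widetilde\theta,\alpha,G_\alpha}+\mathbf 1\{\alpha\in B\}\,d_\alpha .$$
Then $\mu_\alpha\in\mathcal L_T(\widetilde\theta,\alpha)$, its entries sum to one, and $\int\mu_\alpha\,d\pi=Q$.

For $\alpha\in B$ and $|\widetilde\theta-\theta|\le1$, all transition probabilities of the chain are bounded below by some $\eta>0$. Hence every entry of $P_{\widetilde\theta,\alpha,G_\alpha}$ is at least $\eta^T$. Since $\sup_\alpha\|d_\alpha\|\to0$, every $\mu_\alpha$ is strictly positive once $\widetilde\theta$ is close enough to $\theta$.

By Lemma 1, $\mu_\alpha=P_{\widetilde\theta,\alpha,\widetilde G_\alpha}$ for a rule $\widetilde G_\alpha$ with memory $T-1$. The formula in Appendix A shows that this rule is measurable in $\alpha$. Thus $\widetilde\theta\in\Theta^S_{T-1}$, with $\pi$ unchanged. ∎

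## D Proof of Lemma 3

A *subword* is a block of consecutive letters, and a *window* is a subword of length $m$. We need two elementary facts. The first is a simple case of the periodicity arguments of Fine and Wilf (1965). The second is essentially the observation that $m$-abelian equivalent words of length at most $2m-1$ coincide (Karhumäki, Saarela and Zamboni, 2013). We prove both.

**Lemma A1.** *Let $m\ge2$.*

*(a) Let $v$ be a word of length at most $2m-2$, and let $c$ be a word of length $m-2$. There is a letter $z$ such that $zc$ is not a subword of $v$.*

*(b) Let $h$ and $h'$ be words of the same length, between $m$ and $2m-1$, with the same multiset of windows. Then $h=h'$ if they begin with the same $m-1$ letters. Also, $h=h'$ if the first $m-1$ letters of $h$ and its last $m-1$ letters form different words.*

*Proof.* (a) Suppose not. Then $c=c_1\cdots c_{m-2}$ has occurrences in $v$ that start at positions $2\le i_1<i_2<i_3<i_4\le m+1$ and are preceded by four different letters. Put $j=i_2-i_1$ and $k=i_3-i_2$, so that $j+k\le m-2$.

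Reading from the first occurrence, the letter before position $i_2$ is $c_j$, and the letter before position $i_3$ is $c_{j+k}$. The letter at position $i_3+j-1$ is $c_j$ when read from the third occurrence, and $c_{j+k}$ when read from the second. So $c_j=c_{j+k}$, a contradiction.

(b) View each window as a directed edge from its first $m-1$ letters to its last $m-1$ letters, so that a word is a walk. The multiset of edges determines out-degree minus in-degree at every vertex. This difference is the indicator of the starting vertex minus the indicator of the final vertex.

Under either hypothesis, $h$ and $h'$ therefore have the same starting vertex and the same final vertex. They also have the same multiset of letters, namely the letters of the starting vertex together with the last letters of the windows. At most one position lies outside the first and last $m-1$ positions, so the words agree there too. ∎

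Fix $(\theta,\alpha)$ and $m$, and write $\mathcal L_T=\mathcal L_T(\theta,\alpha)$. We show by induction on $T\le2m$ that, if $\psi:\mathcal Z^T\to\mathbb R$ has mean zero under every stationary chain with memory $m$, then $\psi$ is orthogonal to $\mathcal L_T$.

For $T\le m+1$ this follows from Lemma 1, since a rule with shorter memory is also a rule with memory $m$. So let $T=m+L$ with $2\le L\le m$.

**Step 1: reduction.** Average $\psi$ over $y_T$ using the weights $f(x_T,y_T)$. By (3), this does not change its inner product with any element of $\mathcal L_T$. We may thus assume that
$$\psi=\psi_0(h)+x_TA(h),\qquad h=z_1\cdots z_{T-1}.$$

It suffices to show that $A(h)$ does not depend on $z_1$. Indeed, suppose $A(h)=\bar A(z_2\cdots z_{T-1})$, and let $\mu\in\mathcal L_T$. By (2), the marginals of $\mu$ on the first and on the last $T-1$ periods coincide. Call this marginal $\mu^-$. It belongs to $\mathcal L_{T-1}$, and $\langle\psi,\mu\rangle=\langle\psi^-,\mu^-\rangle$, where
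$$\psi^-(z_1\cdots z_{T-1})=\psi_0(z_1\cdots z_{T-1})+x_{T-1}\bar A(z_1\cdots z_{T-2}).$$
In particular, $\psi^-$ has mean zero under every stationary chain with memory $m$. The induction hypothesis then gives $\langle\psi,\mu\rangle=0$.

**Step 2: directions that preserve the invariant law.** Take a rule $G$ with memory $m$, and let $\nu$ be its invariant law on $\mathcal Z^m$. Invariance means that, for all $u\in\mathcal Z^{m-1}$ and all $(x,y)$,
$$\nu(u,(x,y))=f(x,y)\sum_z\nu(zu)\,G(zu)^x[1-G(zu)]^{1-x}.$$
Let $\delta:\mathcal Z^m\to\mathbb R$ satisfy

$$\sum_z\nu(zu)\,\delta(zu)=0\quad\text{for all }u\in\mathcal Z^{m-1}. \tag{A4}$$

Then, for small $\epsilon$, the rule $G+\epsilon\delta$ has the same invariant law $\nu$.

For $h=z_1\cdots z_{T-1}$, write $w_j=z_j\cdots z_{j+m-1}$, $j=1,\dots,L$, for its windows. Under $G+\epsilon\delta$, the mean of $\psi$ is a polynomial in $\epsilon$ of degree at most $L$, and this polynomial vanishes identically. The term $\psi_0$ involves only $L-1$ transitions. The coefficient of $\epsilon^L$ therefore gives

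$$\sum_{h\in\mathcal Z^{T-1}}B(h)\,\nu(w_1)\prod_{j=1}^L\delta(w_j)=0,\qquad B(h)=A(h)\prod_{t=m+1}^{T-1}(2x_t-1)f(z_t). \tag{A5}$$

The factor that multiplies $A(h)$ is non-zero and does not involve $z_1$. So it suffices to fix $v\in\mathcal Z^{T-2}$ and to show that $B(zv)$ does not depend on $z$.

**Step 3: removing the constraints.** Let $U$ be the set of subwords of $v$ of length $m-1$. For $u\in\mathcal Z^{m-1}$, let $u^-$ be $u$ without its last letter. By Lemma A1(a), for every $u$ we can choose a letter $\sigma(u)$ such that

$$\sigma(u)\,u^-\notin U. \tag{A6}$$

For a word $h$, write $w_j=z_ju_j$, and define
$$B^\circ(h)=B(h)-B\big(\sigma(u_1)\,z_2\cdots z_{T-1}\big).$$
The subtracted term does not depend on $z_1$. Summing over $z_1$ and using (A4), we see that it contributes nothing to (A5). Hence (A5) holds with $B^\circ$ in place of $B$. Neither $\sigma$ nor $B^\circ$ depends on $\nu$.

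Call a window $zu$ *free* if $u\in U$ and $z\ne\sigma(u)$. Assign arbitrary values to $\delta$ on the free windows. Set $\delta(zu)=0$ when $u\notin U$. For $u\in U$, choose $\delta(\sigma(u)u)$ so that (A4) holds, which is possible because $\nu>0$.

Consider a word $h$ whose term in (A5), with $B^\circ$ in place of $B$, is non-zero. Then $u_1,\dots,u_L\in U$. For $j\ge2$ we have $z_ju_j^-=u_{j-1}\in U$, so $w_j$ is free by (A6). The window $w_1$ is also free, since otherwise $B^\circ(h)=0$. Therefore
$$\sum_{h:\ \text{all windows free}}B^\circ(h)\,\nu(w_1)\prod_{j=1}^L\delta(w_j)=0$$
is a polynomial identity in unconstrained variables.

Now let $h^*=av$, where $a$ is any letter other than $\sigma(u_1)$, and $u_1$ consists of the first $m-1$ letters of $v$. All windows of $h^*$ are free, again by (A6). Let $\mathcal C$ be the set of words with the same multiset of windows as $h^*$. The coefficient of the corresponding monomial must vanish:

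$$\sum_{h\in\mathcal C}B^\circ(h)\,\nu(w_1(h))=0. \tag{A7}$$

This holds for the invariant law of every rule with memory $m$. By Lemma 1, applied with $m$ periods, such laws span $\mathcal L_m$. Hence (A7) holds for all $\nu\in\mathcal L_m$.

**Step 4: isolating one word.** We show that $B^\circ(h^*)=0$. If the first $m-1$ letters of $h^*$ and its last $m-1$ letters form different words, then $\mathcal C=\{h^*\}$ by Lemma A1(b), and the claim follows from (A7).

Otherwise $h^*$ has period $L$, so all its subwords of length $L$ have the same multiset of letters. Write its first window as $a\,c\,a'$, where $c\in\mathcal Z^{m-2}$ and $a'$ is a letter. Consider a window of $h^*$ whose middle $m-2$ letters are $c$.

- If $L<m$, its first letter is determined by the multiset of its first $L$ letters, and its last letter is determined by periodicity. The window is then $aca'$.
- If $L=m$, it is a rearrangement of $aca'$, so it is either $aca'$ or $a'ca$.

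Choose a letter $e\notin\{a,a'\}$. Define
$$\nu^\circ(z,c,(x,y))=\big(\mathbf 1\{z=a\}-\mathbf 1\{z=e\}\big)(2x-1)f(x,y),$$
and let $\nu^\circ$ vanish on all windows whose middle is not $c$. This vector satisfies (3). Its sums over the first letter and over the last letter both vanish, so it satisfies (2). Thus $\nu^\circ\in\mathcal L_m$.

Among the windows of $h^*$, the vector $\nu^\circ$ is non-zero exactly at $aca'$. By Lemma A1(b), $h^*$ is the only element of $\mathcal C$ that begins with this window. Taking $\nu=\nu^\circ$ in (A7) gives $B^\circ(h^*)=0$.

We have shown that $B(av)=B(\sigma(u_1)v)$ for every letter $a$. This completes the induction. ∎

## E Proof of Theorem 2

We first find rules $G_1,\dots,G_K$ with memory $m$ such that the laws $P_{\theta,\alpha_k,G_k}$ span $\mathcal E_T$. Elements of $\mathcal E_T$ give equal mass to $X_1=1$ and $X_2=1$, and equal mass to $Y_1=1$ and $Y_2=1$. Hence $\dim\mathcal E_T\le K-2$.

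Suppose rules have been assigned to $j<\dim\mathcal E_T$ of the points, and that their laws span a space $V$ of dimension $j$. At least three points remain. By Lemma 2, with $\lambda$ uniform on three of them, the three corresponding spaces $\mathcal L_T(\theta,\alpha_k)$ sum to $\mathcal E_T$. One of these spaces is therefore not contained in $V$. By Lemma 3, some rule with memory $m$ at that point has a law outside $V$. We continue until $V=\mathcal E_T$, and we assign arbitrary rules to the remaining points.

It follows that some minor of order $\dim\mathcal E_T$ of the matrix with columns $P_{\theta,\alpha_k,G_k}$ is not identically zero. This minor is a continuous rational function of $(G_1,\dots,G_K)$. Its zero set $\mathcal N$ is relatively closed and has measure zero.

Now let the population satisfy (i) and (ii). Choose disjoint open intervals $N_k\ni\alpha_k$. Each has positive probability under $\pi$. Let
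$$\bar P_k(\widetilde\theta)=\frac1{\pi(N_k)}\int_{N_k}P_{\widetilde\theta,\alpha,G_\alpha}\,d\pi(\alpha)\in\mathcal E_T.$$
If the intervals are short enough, the vectors $\bar P_k(\theta)$ span $\mathcal E_T$, by continuity. A basis chosen among them remains a basis for $\widetilde\theta$ near $\theta$. With $D(\widetilde\theta)$ defined by (A3), we can thus write
$$D(\widetilde\theta)=\sum_kc_k\bar P_k(\widetilde\theta),\qquad\text{where }c_k\to0\text{ as }\widetilde\theta\to\theta.$$
Summing the entries on both sides gives $\sum_kc_k=0$. For $\widetilde\theta$ close to $\theta$,
$$d\widetilde\pi(\alpha)=\Big(1+\sum_k\frac{c_k}{\pi(N_k)}\mathbf 1\{\alpha\in N_k\}\Big)d\pi(\alpha)$$
is therefore a probability distribution with the same support as $\pi$. It satisfies $\int P_{\widetilde\theta,\alpha,G_\alpha}\,d\widetilde\pi=Q$. Hence $\widetilde\theta\in\Theta^S_m$, with the rules unchanged. ∎

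## F Proof of Lemma 4

All expectations are conditional on $\alpha$. Put $q=1-p_0$, $\kappa=s-p_1$, and $\Delta=(s_0-s)(p_1-p_0)$.

**Step 1: a logistic identity.** In the logit model $p_0(1-p_1)=e^{-\theta}qp_1$. Hence $p_1-p_0=(1-e^{-\theta})qp_1$, that is, $qp_1=s_0(p_1-p_0)$. It follows that
$$(s-q)\kappa=s(s-1)-s(p_1-p_0)+qp_1=s(s-1)+\Delta.$$
Since $f(0,y)=\omega(y)+(2y-1)(s-q)$ for $y\in\{0,1\}$, we obtain

$$f(0,y)\,\kappa-(2y-1)s(s-1)=\omega(y)\,\kappa+(2y-1)\Delta. \tag{A8}$$

**Step 2: telescoping.** Fix $y\in\{y^A,y^B\}$, and let $\rho^y_t=\mathbb E[I_t^y]$. We have
$$I^y_t\mathbf 1\{Y_t=y_t\}X_{t+1}=I_t^y\mathbf 1\{Y_t=y_t\}-I^y_{t+1}.$$
Applying (1) in periods $t+1$ and $t$ gives
$$\mathbb E\big[I^y_t\mathbf 1\{Y_t=y_t\}X_{t+1}(s-Y_{t+1})\big]=\big[\rho^y_tf(0,y_t)-\rho^y_{t+1}\big]\kappa.$$
By (A8) and $W^y_{t-1}=\omega(y_t)W^y_t$, the $t$-th term of $\Phi^y_s$ has mean
$$\kappa\big(W^y_{t-1}\rho^y_t-W^y_t\rho^y_{t+1}\big)+\Delta(2y_t-1)W^y_t\rho^y_t .$$
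Summing over $t$ yields

$$\mathbb E[\Phi_s^y]=\kappa\big(W^y_{m-1}\rho^y_m-\rho^y_{2m+1}\big)+\Delta\sum_{t=m}^{2m}(2y_t-1)W^y_t\rho^y_t. \tag{A9}$$

**Step 3: cancellation.** Let $g_0=1-G_\alpha(w)$ for the window $w$ in which all covariates and outcomes are zero. For $i=1,\dots,m$, define $g_i$ in the same way, except that the outcome at lag $i$ equals one. Put
$$\gamma_0=qg_0,\qquad \gamma_j=p_0\,q^{j-1}g_1\cdots g_j\quad(j=1,\dots,m).$$
The two sequences have a common value $\rho=\rho^y_m$, which is positive by Assumption 1. By Assumption 2, for $j=1,\dots,m$,
$$\rho^{y^A}_{m+j}=\rho\gamma_j,\qquad \rho^{y^A}_{2m+1}=\rho\gamma_m\gamma_0,\qquad \rho^{y^B}_{m+1}=\rho\gamma_0,\qquad \rho^{y^B}_{m+1+j}=\rho\gamma_0\gamma_j.$$
In particular, $\rho^{y^A}_{2m+1}=\rho^{y^B}_{2m+1}$. Also, $W^y_{m-1}=(1-s)s^m$ for both sequences. So the first term in (A9) is the same for both.

The sums in (A9), divided by $\rho$, are respectively
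$$s^m-\sum_{j=1}^ms^{m-j}\gamma_j\qquad\text{and}\qquad (s-1)s^{m-1}+\gamma_0s^{m-1}-\gamma_0\sum_{j=1}^{m-1}s^{m-1-j}\gamma_j.$$
Subtracting gives $\mathbb E[\phi_s]=\Delta\,\rho\,\Lambda$, where
$$\Lambda=(1-\gamma_0)s^{m-1}-(s-\gamma_0)\sum_{j=1}^{m-1}s^{m-1-j}\gamma_j-\gamma_m.$$

**Step 4: positivity.** Let $\Gamma=\sum_{j=1}^{m-1}s^{m-1-j}p_0q^{j-1}$. Then
$$(s-q)\Gamma=p_0(s^{m-1}-q^{m-1}).$$
Since $s-q>p_0$, this implies $\Gamma\le s^{m-1}-q^{m-1}$. Using $\gamma_j\le p_0q^{j-1}$ for $j\ge1$, and $s>\gamma_0$, we get
$$\begin{aligned}
\Lambda&\ge(1-\gamma_0)s^{m-1}-(s-\gamma_0)\Gamma-p_0q^{m-1}\\
&=(q-\gamma_0)(s^{m-1}-\Gamma)\ \ge\ (1-g_0)\,q^m\ >\ 0.
\end{aligned}$$
The lemma follows with $M(s,\alpha)=(p_1-p_0)\rho\Lambda$. ∎

## G Proofs of Theorem 3 and Corollary 2

We first recall the sign argument of BDG. By (1),
$$\mathbb E[(1-X_1)(Y_2-Y_1)]=\mathbb E\big[(1-X_1)X_2\{F(\theta+\alpha)-F(\alpha)\}\big].$$
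By Assumption 1, the right-hand side has the sign of $\theta$. The left-hand side is determined by $Q$, so every $\widetilde\theta\in\Theta^I_m$ has the same sign as $\theta$. This settles the case $\theta=0$. Relabeling the outcome preserves Assumptions 1 and 2, so we may suppose that $\theta>0$.

Let $\widetilde\theta\in\Theta^I_m$, and put $s=1/(1-e^{-\widetilde\theta})>1$. Lemma 4, applied to the population with coefficient $\widetilde\theta$, shows that $\phi_s$ has mean zero under $Q$. Applied to the true population, it shows that this mean is $(s_0-s)\,\mathbb E[M(s,\alpha)]$, where the expectation is finite and positive. Hence $s=s_0$ and $\widetilde\theta=\theta$. This proves Theorem 3.

For Corollary 2, the sufficiency of $T\ge2m+1$ follows from Theorem 3 and $\Theta^S_m\subset\Theta^I_m$.

Suppose instead that $T\le2m$. Take any $\theta\ne0$ and any $\pi$ with exactly $4^T$ support points. By Section 3.2, these points satisfy the hypothesis of Theorem 2. For rules outside $\mathcal N$, the stationary population has a set $\Theta^S_m$ that contains an interval, and so does the larger set $\Theta^I_m$. ∎
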